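\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Bc}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm d}

\title{A sharp hidden regularity estimate for the wave equation on plane $\mathcal C^{1,\alpha}$ domains and applications to Neumann boundary controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
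\maketitle

\begin{abstract}
We determine the optimal Sobolev regularity of the wave equation driven by a square-integrable Neumann control, in the class of bounded plane $\mathcal C^{1,\alpha}$ domains. A state starting from rest stays in $H^s\times H^{s-1}$, where $s=\frac12+\frac{\alpha(2-\alpha)}{2(2+\alpha)}$ for $0\leq\alpha\leq\frac23$ and $s=\frac23$ for $\frac23\leq\alpha\leq1$. For each $\alpha$, there is a domain on which $s$ cannot be increased. In the plane, the exponent $2/3$ found by Tataru for smooth domains therefore persists down to the class $\mathcal C^{1,2/3}$ and no further, and the exponent $1/2$ of Lions and Magenes is optimal in the class $\mathcal C^1$. The estimate comes from a bilinear virial identity in which a space variable plays the role of time. The examples are whispering gallery modes trapped by Bragg reflection.
\end{abstract}

\section{Introduction and main results}

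Let $\alpha\in[0,1]$ and let $\Omega\subset\R^2$ be a bounded domain of class $\mathcal C^{1,\alpha}$, where $\mathcal C^{1,0}$ means $\mathcal C^1$. Let $\Gamma_1$ be a non-empty union of connected components of $\partial\Omega$ and $\Gamma_0:=\partial\Omega\setminus\Gamma_1$, which may be empty. For $T>0$, we set $Q_T:=\Omega\times(0,T)$ and $\Sigma_T:=\Gamma_1\times(0,T)$. Let $\mathcal L$ be the self-adjoint operator $-\Delta$ with form domain $\{z\in H^1(\Omega);\ z=0\text{ on }\Gamma_0\}$. For $0\leq s\leq1$, we write $H^s_{(0)}\subset H^s(\Omega)$ for the domain of $(1+\mathcal L)^{s/2}$ and $H^{-s}_{(0)}$ for its dual. Given $A\in L^\infty(Q_T)$ and $B\in L^2(Q_T)$, we study the trace on $\Sigma_T$ of the solutions of
\begin{equation}\tag{$\star$}\label{adj}
\left\{\begin{aligned}
&\partial_{tt}\varphi-\Delta\varphi+A\varphi=B, && Q_T,\\
&\varphi|_{\Gamma_0}=0,\quad \partial_\nu\varphi|_{\Gamma_1}=0, && (0,T),\\
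&(\varphi(\cdot,0),\partial_t\varphi(\cdot,0))=(\varphi_0,\varphi_1), && \Omega.
\end{aligned}\right.
\end{equation}
Our main result involves the exponent
\begin{equation}\label{exponent}
s(\alpha):=\frac12+\frac{\alpha(2-\alpha)}{2(2+\alpha)}\quad\text{if }0\leq\alpha\leq\frac23,\qquad\qquad s(\alpha):=\frac23\quad\text{if }\frac23\leq\alpha\leq1 .
\end{equation}

\begin{theorem}\label{T1}
Let $\Omega\subset\R^2$, $\Gamma_0$ and $\Gamma_1$ be as above and let $s=s(\alpha)$. There exists $C=C(\Omega,\alpha,T)$ such that every finite energy solution of \eqref{adj} satisfies
\begin{equation}\tag{Reg}\label{Reg}
\|\varphi\|_{L^2(\Sigma_T)}\leq Ce^{C\sqrt{\|A\|_{L^\infty(Q_T)}}}\Big(\|(\varphi_0,\varphi_1)\|_{H^{1-s}_{(0)}\times H^{-s}_{(0)}}+\|B\|_{L^2(Q_T)}\Big).
\end{equation}
\end{theorem}

On an interval, \eqref{Reg} holds with $s=1$. Claret \cite{Cla24} proves it, together with the reverse inequality, and deduces the Neumann controllability of semi-linear wave equations. The first obstacle that she names to a theory in several dimensions is that the regularity then depends on the domain.

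Indeed, the value $s=1$ fails in higher dimensions \cite{LT89}. The classical exponent of Lions and Magenes \cite{LM72} is $s=1/2$. It follows from the trace inequality and needs only a Lipschitz boundary. For smooth domains, Lasiecka and Triggiani \cite{LT90} reached every $s<3/5$. Tataru \cite{Tat98} then obtained $s=2/3$, which is optimal on the disc. His estimate is also the source of the sharp high-frequency bounds for the Neumann-to-Dirichlet map in \cite{BSW16}. Boundary values of Neumann eigenfunctions are studied in \cite{BHT18} for smooth domains and in \cite{CT21} for piecewise smooth convex plane domains. These improvements rest on microlocal analysis at a smooth or piecewise smooth boundary. We are not aware of an earlier determination of the exponent in the H\"older classes.

Estimate \eqref{Reg} is dual to the regularity of the controlled system
\begin{equation}\tag{$\star\star$}\label{ctrl}
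\left\{\begin{aligned}
&\partial_{tt}y-\Delta y+Ay=B, && Q_T,\\
&y|_{\Gamma_0}=0,\quad \partial_\nu y|_{\Gamma_1}=v, && (0,T),\\
&(y(\cdot,0),\partial_ty(\cdot,0))=(u_0,u_1), && \Omega,
\end{aligned}\right.
\end{equation}
whose solutions are understood in the sense of transposition.

\begin{theorem}\label{T2}
Under the assumptions of Theorem \ref{T1}, let $v\in L^2(\Sigma_T)$ and $(u_0,u_1)\in H^s_{(0)}\times H^{s-1}_{(0)}$. Then the solution of \eqref{ctrl} belongs to $\mathcal C^0([0,T];H^s_{(0)})\cap\mathcal C^1([0,T];H^{s-1}_{(0)})$, and its norm in this space is at most
\[
Ce^{C\sqrt{\|A\|_{L^\infty(Q_T)}}}\Big(\|(u_0,u_1)\|_{H^s_{(0)}\times H^{s-1}_{(0)}}+\|v\|_{L^2(\Sigma_T)}+\|B\|_{L^2(Q_T)}\Big).
\]
\end{theorem}

The exponent \eqref{exponent} is the best possible one for every $\alpha$.

\begin{theorem}\label{T3}
For each $\alpha\in[0,1]$, there is a bounded domain $\Omega\subset\R^2$ of class $\mathcal C^{1,\alpha}$ with the following property. Let $\Gamma_1=\partial\Omega$, $A=B=0$ and $u_0=u_1=0$. For every $T>0$, there exists $v\in L^2(\Sigma_T)$ such that the solution of \eqref{ctrl} satisfies $y(\cdot,T)\notin H^\sigma(\Omega)$ for all $\sigma>s(\alpha)$.
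\end{theorem}

For $\alpha\geq2/3$, the example is the disc and is classical. For $0<\alpha<2/3$, formula \eqref{exponent} has the following heuristic explanation. Along an arc of length $L$, the boundary may have curvature $L^{\alpha-1}$. At frequency $\lambda$, it then carries a whispering gallery mode of thickness $\delta=(\lambda^2L^{\alpha-1})^{-1/3}$. The boundary may also have a ripple of slope $\lambda^{-\alpha}$ whose period is half a wavelength. By Bragg reflection, this ripple turns the mode back within a distance $\lambda^\alpha\delta$. So the mode can be trapped in the arc if $\lambda^\alpha\delta\leq L$. The shortest such arc has length $L=\lambda^{-(2-3\alpha)/(2+\alpha)}$, and then $\delta=\lambda^{2s(\alpha)-2}$.

The main difficulty is to show that no other oscillation of the boundary does better. The proof in \cite{Cla24}, which follows \cite{Zua93}, treats the space variable as time. We do the same with the tangential variable, so that a grazing wave behaves like a solution of a one-dimensional Schr\"odinger equation next to a moving wall. We then use a bilinear virial identity, an idea due for Schr\"odinger equations to Planchon and Vega \cite{PV09} and to Colliander, Grillakis and Tzirakis \cite{CGT09}. Our multiplier is built from the solution and vanishes on the wall, so the curvature never appears. The trapped modes of Theorem \ref{T3} come from the zero mode of a Dirac operator whose mass changes sign \cite{JR76}; see \cite{FLW17} for its use in periodic media. Placing one resonator for each frequency near a single point is a device used for rough coefficients in \cite{CZ02}.

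\medskip
\textbf{Outline.} Section \ref{S2} contains the core of the proof, a trace estimate for the Helmholtz equation above a nearly flat graph. Theorems \ref{T1} and \ref{T2} are deduced in Section \ref{S3}. Theorem \ref{T3} is proved in Section \ref{S4}, and Section \ref{S5} lists some open questions. We write $\jb x:=(1+|x|^2)^{1/2}$ and $D:=-i\nabla$. The spectrum of a function is the support of its Fourier transform.

\section{Helmholtz equation above a nearly flat graph}\label{S2}

Given $b\in\mathcal C^1(\R)$, we set
\[
\Oc:=\{x\in\R^2;\ x_2>b(x_1)\},\qquad d(x):=x_2-b(x_1),\qquad \bar x:=(x_1,b(x_1)).
\]
Let $u\in H^1(\Oc)$ be real, with bounded support and with $f:=\Delta u+u\in L^2(\Oc)$. By interior regularity, the Rellich identity
\begin{equation}\label{rellich}
\int_\Oc \Big(\sum_{j,k}\partial_jX_k\,\partial_ju\,\partial_ku-\frac12(\dv X)(|\nabla u|^2-u^2)\Big)=-\int_\Oc f\,X\cdot\nabla u
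\end{equation}
holds for every Lipschitz vector field $X$ that vanishes near $\partial\Oc$.

\begin{proposition}\label{P1}
There are absolute constants $c_0,C>0$ with the following property. Assume that
\begin{equation}\label{param}
0<\eta\leq\eps\leq c_0,\qquad \eps^2R\geq1,\qquad \eta^3\eps R^2\leq c_0,
\end{equation}
and that $|b'|\leq\eps$ and $|b'(t)-b'(t')|\leq\eta(1+|t-t'|)$ for all $t,t'$. Then every real $u\in H^1(\Oc)$ that vanishes outside $\{|x_1|\leq R,\ d\leq\eps R\}$ satisfies
\[
\|u\|_{L^2(\partial\Oc)}^2\leq C\Big(\frac\eps R\Big)^{1/3}\mathcal N(u),\qquad
\mathcal N(u):=\|u\|_{H^1(\Oc)}^2+R^2\|\Delta u+u\|_{L^2(\Oc)}^2+R^2\|\partial_\nu u\|_{L^2(\partial\Oc)}^2 .
\]
\end{proposition}

Throughout this section, we assume that $\mathcal N(u)=1$. The proof uses a small number $r$ and a large number $K\geq1/r$. We choose $r$ first, then $K$, then $c_0$. The constants denoted by $C_0$ are independent of all three. The constants in $\lesssim$ may depend on $r$ and $K$ only.

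\subsection{Reflection and local averages}

By Green's formula, the form $\ell(\zeta):=\int_\Oc(\nabla u\cdot\nabla\zeta-u\zeta)$ satisfies $|\ell(\zeta)|\lesssim R^{-1}\|\zeta\|_{H^1(\Oc)}$. We take $X=(d-t)_+e_2$ in \eqref{rellich} and let $t\to0^+$. This gives
\[
\int_\Oc\partial_2u\,(\partial_2u-b'\partial_1u)=\frac12\ell(u)-\int_\Oc f\,d\,\partial_2u .
\]
Since $R^{-1}\leq\eps^2$ and $\|fd\|_{L^2}\leq\eps$, we obtain $\|\partial_2u\|_{L^2(\Oc)}\lesssim\eps$.

Next, we extend $u$ by reflection. Let
\[
\Phi(x):=\Big(x_1-\tfrac12\big(b(x_1+x_2)-b(x_1-x_2)\big),\ b(x_1)+x_2\Big).
\]
Its differential is $\Phi'=I+O(\eps)$. Hence $\Phi$ is a diffeomorphism of $\R^2$ that maps $\{x_2>0\}$ onto $\Oc$. Moreover, $\Phi'(x_1,0)$ is a similarity and $|\Phi'(x)-\Phi'(x')|\lesssim\eta\jb{x-x'}$. Let $\sigma(x):=(x_1,-x_2)$ and $\Rc:=\Phi\circ\sigma\circ\Phi^{-1}$. This involution fixes $\partial\Oc$ and satisfies
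\begin{equation}\label{refl}
|\Rc'-\sigma|\lesssim\eps,\qquad |\Rc'(x')-\sigma_{\bar x}|\lesssim\eta\jb{x'-\bar x}\qquad(x'\in\R^2,\ \bar x\in\partial\Oc),
\end{equation}
where $\sigma_{\bar x}=\Rc'(\bar x)$ is the orthogonal reflection that fixes the tangent direction at $\bar x$. We set $\tilde u:=u$ in $\Oc$ and $\tilde u:=u\circ\Rc$ elsewhere. Then
\begin{equation}\label{apriori}
\|\tilde u\|_{H^1(\R^2)}\lesssim1,\qquad\|\partial_2\tilde u\|_{L^2(\R^2)}\lesssim\eps .
\end{equation}
Let $a:=|\det\Rc'|$ and $\mathsf A:=a(\Rc'^{\,\mathsf T}\Rc')^{-1}$. A change of variables gives, for $\zeta\in H^1(\R^2)$,
\[
\int_{\R^2}(\nabla\tilde u\cdot\nabla\zeta-\tilde u\zeta)=\ell(\zeta+\zeta\circ\Rc)+\int_{\R^2\setminus\Oc}\big((I-\mathsf A)\nabla\tilde u\cdot\nabla\zeta-(1-a)\tilde u\zeta\big).
\]
Thus $\Delta\tilde u+\tilde u=h_0+\dv h_1$, where, by \eqref{refl}, $h=(h_0,h_1)$ satisfies for every $\bar x\in\partial\Oc$
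\begin{equation}\label{source0}
|h(x')|\lesssim F(x')+\eta\jb{x'-\bar x}\,\mathbf 1_{\R^2\setminus\Oc}(x')\,(|\tilde u|+|\nabla\tilde u|)(x'),\qquad\|F\|_{L^2(\R^2)}\leq R^{-1}.
\end{equation}
We measure the size of $u$ near the boundary by
\[
\beta(x_1):=\int_{\R^2}\jb{x'-\bar x}^{-4}(\tilde u^2+|\nabla\tilde u|^2)(x')\dd x',\qquad \Bc:=\int_\R\beta,\qquad \mu:=R^{-1}+\eta\Bc .
\]
Up to a bounded factor, the integral defining $\beta$ may be restricted to $\Oc$. For $x'$ in the support of $u$, the integrals of $\jb{x'-\bar x}^{-4}$ over $x_1\in\R$ and over $|x_1|\leq R$ are both comparable to $\jb{d(x')}^{-3}$. Together with the trace inequality, this gives
\begin{equation}\label{traceB}
\|u\|_{L^2(\partial\Oc)}^2\lesssim\Bc\lesssim\int_{-R}^R\beta .
\end{equation}

We now define local averages. Fix a non-zero radial Schwartz function $\psi$ with spectrum in $B(0,1/2)$. Let $w_1$ be the multiple of $|\psi|^2*\jb\cdot^{-16}$ with integral one. It is radial and comparable to $\jb\cdot^{-16}$. We set
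\[
[g]:=w*g,\qquad w:=K^{-2}w_1(\cdot/K).
\]
Note that $[g_1\bar g_2]=0$ if the spectra of $g_1$ and $g_2$ are at distance greater than $1/K$. Since $\mathcal C^8_b$ functions act on $H^{-8}$ by multiplication, we also have the pointwise bound
\begin{equation}\label{mult}
\big[|\mathfrak a(D)g|^2\big]^{1/2}\leq C_0\max_{|j|\leq8}K^{-|j|}\|\partial^j\mathfrak a\|_{L^\infty}\,\big[|g|^2\big]^{1/2}.
\end{equation}
In particular, if $g$ has its spectrum in $B(\xi^0,\varrho)$ and $\varrho\geq1/K$, then
\begin{equation}\label{bern}
\big[|(D-\xi^0)g|^2\big]^{1/2}\leq C_0\varrho\,\big[|g|^2\big]^{1/2}.
\end{equation}
For $x\in\overline\Oc$ and $x'\notin\Oc$, we have $d(x)+|x'-\bar x|\lesssim|x-x'|$. Hence \eqref{source0} and the definition of $\beta$ give
\begin{equation}\label{source}
[|h|^2]\lesssim[F^2]+\eta^2\jb d^{-10}\beta(x_1),\qquad[\tilde u^2]\lesssim\jb d^4\beta(x_1)\qquad\text{in }\overline\Oc .
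\end{equation}

\subsection{The part of the wave that travels to the right}

Let $\chi$ be smooth, equal to $1$ on $[0,8]$ and to $0$ on $[9,\infty)$. For a unit vector $e$, let $\chi_e(\xi):=\chi(|\xi-e|/r)$. Let also $\chi^\flat(\xi):=\chi(2|\xi-e_1|/r)$. We set
\[
U:=\chi_{e_1}(D)\tilde u,\qquad u_*:=\tilde u-2\Re\chi^\flat(D)\tilde u,\qquad \rho:=[|U|^2],\qquad\rho_*:=[u_*^2+|\nabla u_*|^2].
\]
Since $\tilde u=u_*+2\Re\chi^\flat(D)U$, estimate \eqref{mult} gives
\begin{equation}\label{split}
[\tilde u^2+|\nabla\tilde u|^2]\lesssim\rho+\rho_* .
\end{equation}
The non-grazing part $u_*$ has small traces.

\begin{lemma}\label{L1}
For every $t\geq0$, we have $\int_\R\rho_*(\bar x+te_2)\dd x_1\lesssim\eps\mu$.
\end{lemma}

\begin{proof}
The symbol defining $u_*$ vanishes on $B(\pm e_1,4r)$. We write it as a finite sum $\mathfrak a_0+\sum_{j\geq1}\mathfrak a_j$. Here $\mathfrak a_0$ vanishes near the unit circle, and $\mathfrak a_j\in\mathcal C_c^\infty(B(\xi^j,1/K))$ with $|\xi^j|=1$ and $|\xi^j_2|\geq2r$.

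For $V=\mathfrak a_0(D)\tilde u$, we divide by the symbol $1-|\xi|^2$ and use \eqref{mult} to get $[|V|^2+|\nabla V|^2]\lesssim[|h|^2]$. By \eqref{source}, this term contributes $\lesssim R^{-2}+\eta^2\Bc\leq\eps\mu$.

For $V=\mathfrak a_j(D)\tilde u$ with $j\geq1$, it suffices by \eqref{mult} to bound the finite quantity $\mathcal S:=\sup_{t\geq0}\int[|V|^2](\bar x+te_2)\dd x_1$. By \eqref{apriori}, $\|V\|_{L^2}\lesssim\eps$. By \eqref{bern}, the current $J^V:=\Im[\bar V\nabla V]$ differs from $\xi^j[|V|^2]$ by at most $C_0K^{-1}[|V|^2]$. We take $K$ large and $c_0$ small in terms of $r$. Then $J^V\cdot(-b',1)$ has a constant sign and its modulus is at least $\frac r2[|V|^2]$. Moreover,
\[
|\dv J^V|=|\Im[\bar V(\Delta V+V)]|\lesssim[|V|^2]^{1/2}[|h|^2]^{1/2}.
\]
The divergence theorem on $\{d>t\}$ and \eqref{source} give $\mathcal S\lesssim\eps/R+\eta\Bc^{1/2}\mathcal S^{1/2}$. Hence $\mathcal S\lesssim\eps/R+\eta^2\Bc\leq\eps\mu$.
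\end{proof}

The next lemma says that $U$ almost satisfies the Neumann condition. It is essential that $\beta$ is multiplied by $\eta$, and not by the larger number $\eps$.

\begin{lemma}\label{L2}
For every $\bar x\in\partial\Oc$, we have $\big|\nu(\bar x)\cdot[\bar U\nabla U](\bar x)\big|\lesssim\eta\beta(x_1)+\rho_*(\bar x)$.
\end{lemma}

\begin{proof}
We put the origin at $\bar x$. Let $e$ be the unit tangent vector there, with $|e-e_1|\leq\eps\leq r$, and let $U^e:=\chi_e(D)\tilde u$. The function $W:=U-U^e=(\chi_{e_1}-\chi_e)(D)u_*$ has no spectrum in $B(e_1,7r)$, and
\[
[\bar U\nabla U]-[\bar U^e\nabla U^e]=[\bar W\nabla U]+[\bar U^e\nabla W].
\]
On the right-hand side, we may replace $U$ by $\chi_{e_1}(D)u_*$ and $U^e$ by $\chi_e(D)u_*$. Indeed, both differences equal $\chi^\flat(D)\tilde u$, whose spectrum lies in $B(e_1,5r)$. By \eqref{mult}, the right-hand side is therefore $O(\rho_*)$.

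It remains to treat $U^e=k*\tilde u$, where the Schwartz kernel $k$ is invariant under $\sigma_0:=\sigma_{\bar x}$. Using this invariance and $\tilde u\circ\Rc=\tilde u$, we find
\[
U^e(z)-U^e(\sigma_0z)=\int_{\R^2}\big(k(z-\Rc x')a(x')-k(z-\sigma_0x')\big)\tilde u(x')\dd x'.
\]
By \eqref{refl}, $|a(x')-1|\lesssim\eta\jb{x'}$ and $|\Rc x'-\sigma_0x'|\lesssim\min(\eps|x'|,\eta\jb{x'}^2)$. In particular, the segment $[\Rc x',\sigma_0x']$ stays at distance at least $|x'|/2$ from the origin. So the kernel above and its gradient in $z$ are $O(\eta\jb z^6\jb{x'}^{-4})$. By the Cauchy--Schwarz inequality, the part of $U^e$ that is odd under $\sigma_0$ is $O(\eta\jb z^6\beta^{1/2})$, together with its gradient. The even part and its gradient are $O(\jb z^6\beta^{1/2})$. As $w$ is radial, the product of the even part with its own derivative in the direction $\nu(\bar x)$ has average zero at the origin. The other products contribute $O(\eta\beta)$, since $\int w\jb z^{12}<\infty$.
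\end{proof}

\subsection{A bilinear virial estimate}

We set $G:=\Delta U+U$ and
\[
J:=\Im[\bar U\nabla U],\qquad S_{jk}:=\Re[\partial_jU\,\partial_k\bar U],\qquad P:=\Big(S_{12},\ S_{22}-\tfrac12\big[|\nabla U|^2-|U|^2\big]\Big).
\]
These functions and all their derivatives belong to $L^1\cap L^\infty(\R^2)$, which justifies the integrations by parts below. Direct computations give
\begin{equation}\label{laws}
\dv J=\Im[\bar UG],\qquad\dv P=\Re[G\,\partial_2\bar U],\qquad P_2=S_{22}-\tfrac14\Delta\rho+\tfrac12\Re[\bar UG].
\end{equation}
By \eqref{mult}, we have $|S_{jk}|\lesssim\rho$ and $[|G|^2]\lesssim\min(\rho,[|h|^2])$. The following pointwise inequality determines the choice of $r$.

\begin{lemma}\label{L3}
If $r$ is small enough, then $\rho/2\leq J_1\leq2\rho$ and
\[
S_{22}J_1-S_{12}J_2+\tfrac14\nabla J_1\cdot\nabla\rho\ \geq\ \tfrac18(\partial_2\rho)^2-\rho\,[|G|^2].
\]
\end{lemma}

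\begin{proof}
We may assume $U\neq0$, so that $\rho>0$. We fix a point and evaluate all averages there. By \eqref{bern}, the constant vector $\xi:=J/\rho$ satisfies $|\xi-e_1|\leq C_0r$. This proves the first claim. Let $U_j:=(D_j-\xi_j)U$ and
\[
c_{jk}:=\Re[U_j\bar U_k]=S_{jk}-\rho\,\xi_j\xi_k .
\]
The matrix $c$ is non-negative, and
\begin{gather*}
S_{22}J_1-S_{12}J_2=\rho\,(c_{22}\xi_1-c_{12}\xi_2),\qquad \partial_j\rho=2\Re[\bar U\,iU_j],\\
\partial_j(J_1-\rho)=\Re\big[\overline{iU_j}\,(D_1-1)U+\bar U\,(D_1-1)\,iU_j\big].
\end{gather*}
Thus $|\partial_j\rho|\leq2(\rho c_{jj})^{1/2}$ and, by \eqref{bern}, $|\partial_j(J_1-\rho)|\leq C_0r(\rho c_{jj})^{1/2}$. The left-hand side of the desired inequality is therefore at least $\rho c_{22}-C_0r\rho(c_{11}+c_{22})$.

We bound $c_{11}$ by means of the equation. Let $\zeta:=(1-\xi_2^2)^{1/2}$. Then
\[
-G=(D_1+\zeta)(D_1-\zeta)U+(D_2+\xi_2)U_2 .
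\]
The operator $D_1+\zeta$ is elliptic on $B(e_1,1/2)$, and $t=\xi_1$ minimizes $[|(D_1-t)U|^2]$ over $t\in\R$. Applying \eqref{mult} with a cut-off independent of $r$, we get
\[
c_{11}\leq[|(D_1-\zeta)U|^2]\leq C_0\big(c_{22}+[|G|^2]\big).
\]
For small $r$, the left-hand side is then at least $\frac12\rho c_{22}-\rho[|G|^2]$. Since $\rho c_{22}\geq\frac14(\partial_2\rho)^2$, the lemma follows.
\end{proof}

We introduce the following functions of $x_1$, where the integrals in $x_2$ are over $(b(x_1),\infty)$:
\[
M:=\int\rho\dd x_2,\qquad Y^2:=\int S_{22}\dd x_2,\qquad N^2:=\int[F^2]\dd x_2,\qquad p:=\sup_{x_2\geq b(x_1)}\rho,
\]
\[
E:=M^{1/2}N+\eta\beta+\rho_*(\bar x).
\]
From \eqref{apriori}, \eqref{source0} and $|\partial_2\rho|+|S_{12}|\lesssim(\rho S_{22})^{1/2}$, we obtain
\begin{equation}\label{basic}
\|M\|_{L^1}\lesssim1,\quad\|Y\|_{L^2}\lesssim\eps,\quad\|N\|_{L^2}\leq R^{-1},\quad p+\int|S_{12}|\dd x_2\lesssim M^{1/2}Y\lesssim M .
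\end{equation}

\begin{lemma}\label{L4}
We have $\|M\|_{L^\infty}\lesssim\mu$ and $\int_\R p^3\lesssim\mu\int_\R EM^{1/2}Y$.
\end{lemma}

\begin{proof}
By \eqref{source},
\begin{equation}\label{UG}
\int\rho^{1/2}[|G|^2]^{1/2}\dd x_2\lesssim M^{1/2}N+\eta\beta\leq E .
\end{equation}
Our multiplier is $m(x):=\int_{b(x_1)}^{x_2}J_1(x_1,t)\dd t$. It vanishes on $\partial\Oc$ and satisfies $0\leq m\lesssim\min(M,pd)$ in $\Oc$. Moreover, $\partial_2m=J_1$, and \eqref{laws}, \eqref{UG} and Lemma \ref{L2} give
\begin{equation}\label{stream}
\partial_1m+J_2=(J_2-b'J_1)(\bar x)+\int_{b(x_1)}^{x_2}\dv J(x_1,t)\dd t=O(E).
\end{equation}
Letting $x_2\to\infty$, we see that the integrable function $m(\cdot,\infty)$, which is comparable to $M$, has derivative $O(E)$. Hence $\|M\|_{L^\infty}\lesssim\int E\lesssim\mu$, by \eqref{basic} and Lemma \ref{L1}.

Since $m=0$ on $\partial\Oc$, we have $\int_\Oc P\cdot\nabla m=-\int_\Oc m\dv P$. By \eqref{laws}, \eqref{source} and \eqref{basic},
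\[
\int m\,|\dv P|\dd x_2\lesssim MYN+p\,\eta\beta\int_0^\infty t\jb t^{-3}\dd t\lesssim EM^{1/2}Y .
\]
With \eqref{stream} and \eqref{basic}, this yields
\[
\int_\Oc(P_2J_1-S_{12}J_2)\lesssim\int_\R EM^{1/2}Y .
\]
We insert the expression \eqref{laws} of $P_2$ and integrate $J_1\Delta\rho$ by parts. The boundary term is $O(\int pE)$ by Lemma \ref{L2}. The integrals over $\Oc$ of $J_1\Re[\bar UG]$ and of $\rho[|G|^2]$ are also $O(\int pE)$, by \eqref{UG} and $[|G|^2]\lesssim\rho$. As $p\lesssim M^{1/2}Y$, Lemma \ref{L3} gives
\[
\int_\Oc(\partial_2\rho)^2\lesssim\int_\R EM^{1/2}Y .
\]
Finally, $p^{3/2}\leq\frac32\int\rho^{1/2}|\partial_2\rho|\dd x_2$, so that $p^3\lesssim M\int(\partial_2\rho)^2\dd x_2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
By Fubini's theorem and \eqref{split},
\[
\beta(x_1)\lesssim\int_\Oc\jb{x'-\bar x}^{-4}(\rho+\rho_*)(x')\dd x'.
\]
Using Lemma \ref{L1}, we can thus write $\beta=\beta_1+\beta_2$ with $\beta_1,\beta_2\geq0$ and
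\[
\beta_1\lesssim\jb\cdot^{-3}*p,\qquad\|\beta_2\|_{L^1}\lesssim\eps\mu=\eps/R+\eps\eta\Bc .
\]
Let $Z:=R^{2/3}\|p\|_{L^3}+\eps/R$, which is finite. By \eqref{traceB} and H\"older's inequality, $\Bc\lesssim Z+\eps\eta\Bc$. For small $c_0$, we get $\Bc\lesssim Z$, and so $\mu\lesssim\bar\mu:=R^{-1}+\eta Z$. Furthermore,
\[
\eta\|\beta_1\|_{L^2}\leq\eta\|\beta_1\|_{L^1}^{1/4}\|\beta_1\|_{L^3}^{3/4}\lesssim\eta ZR^{-1/2}\leq\bar\mu^{3/2}.
\]
By \eqref{basic} and Lemmas \ref{L1} and \ref{L4},
\[
\int_\R EM^{1/2}Y\lesssim\mu\|N\|_{L^2}\|Y\|_{L^2}+\mu^{1/2}\eta\|\beta_1\|_{L^2}\|Y\|_{L^2}+\mu\int_\R\big(\beta_2+\rho_*(\bar x)\big)\lesssim\eps\bar\mu^2 .
\]
Lemma \ref{L4} now gives $\|p\|_{L^3}\lesssim\eps^{1/3}\bar\mu$, that is,
\[
Z\lesssim(\eps/R)^{1/3}+(\eta^3\eps R^2)^{1/3}Z .
\]
By \eqref{param}, the last term is absorbed when $c_0$ is small. We conclude with \eqref{traceB} and $\Bc\lesssim Z$.
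\end{proof}

\section{Hidden regularity and application to Neumann controls}\label{S3}

In this section, constants may depend on $\Omega$, $\alpha$ and $T$.

\subsection{A trace estimate at a fixed frequency}

\begin{proposition}\label{P2}
Under the assumptions of Theorem \ref{T1}, for all $\lambda\geq1/2$ and all $u$ in the domain of $\mathcal L$,
\[
\|u\|_{L^2(\Gamma_1)}\lesssim\lambda^{1-s(\alpha)}\big(\|u\|_{L^2(\Omega)}+\lambda^{-1}\|(\mathcal L-\lambda^2)u\|_{L^2(\Omega)}\big).
\]
\end{proposition}

\begin{proof}
We may assume that $u$ is real and that the expression in parentheses equals $1$. Then $\|u\|_{H^1}\lesssim\lambda$. The inequality $\|u\|_{L^2(\partial\Omega)}^2\lesssim\|u\|_{L^2}\|u\|_{H^1}\lesssim\lambda$ settles the case $\alpha=0$ and the case of bounded $\lambda$. Since the H\"older classes are nested, it remains to treat $0<\alpha\leq2/3$ and large $\lambda$.

\emph{Step 1: scaling.} We cover $\Gamma_1$ by finitely many discs that do not meet $\Gamma_0$. In each of them, after a rigid motion, $\Omega$ is the epigraph of some $b_0\in\mathcal C^{1,\alpha}(\R)$ with $|b_0'|\leq1/10$. Let $\chi_0$ be a smooth cut-off supported in one disc. We set $b:=\lambda b_0(\cdot/\lambda)$ and $z:=\lambda^{-1}(\chi_0u)(\cdot/\lambda)$. On the epigraph $\Oc$ of $b$, with $f:=\Delta z+z$, we have
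\[
\|z\|_{H^1(\Oc)}\lesssim1,\qquad\|f\|_{L^2(\Oc)}+\|\partial_\nu z\|_{L^2(\partial\Oc)}\lesssim\lambda^{-1}.
\]
We must prove that $\|z\|_{L^2(\partial\Oc)}^2\lesssim\lambda^{1-2s(\alpha)}$.

We have $|b'(t)-b'(t')|\leq\eta|t-t'|^\alpha$ with $\eta:=C_\Omega\lambda^{-\alpha}$ and $C_\Omega\geq1$. Given a small absolute constant $c_1$, we define $R$, $\eps$ and $H$ by
\[
\eta^4R^{2+\alpha}=c_1,\qquad\eps:=\eta R^\alpha,\qquad H:=\eps R .
\]
Then $\eta^3\eps R^2=c_1$. For large $\lambda$, we have $\eps^4=c_1R^{3\alpha-2}\leq c_1$ and $\eps^2R=c_1^{1/2}R^{3\alpha/2}\geq1$. It follows that $R\leq\lambda$ and $\lambda^{-1}\leq\eps/R$. Finally,
\begin{equation}\label{count}
(\eps/R)^{1/3}=c_1^{1/3}(\eta R)^{-1}\lesssim\lambda^{-\alpha(2-\alpha)/(2+\alpha)}=\lambda^{1-2s(\alpha)}.
\end{equation}

\emph{Step 2: an interior estimate.} Let $b_R$ be the mollification of $b$ at scale $R$ by an even non-negative kernel supported in $[-R,R]$. Then $|b_R-b|\leq H$ and $|b_R^{(k)}|\lesssim\eps R^{1-k}$ for $k\geq2$. We set $\varsigma:=(x_2-b_R(x_1))/H$ and $n:=(-b_R',1)$, so that $|\varsigma|\leq1$ on $\partial\Oc$. Let $\vartheta$ be smooth and convex, zero on $(-\infty,2]$ and affine on $[5,\infty)$, with $\vartheta''=1$ on $[3,4]$. The function $\Theta:=H\vartheta(\varsigma)$ satisfies
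\[
\nabla^2\Theta=H^{-1}\vartheta''(\varsigma)\,n\otimes n+O(\eps/R),\qquad|\nabla\Theta|+|\Delta\Theta|\lesssim1,\qquad|\Delta^2\Theta|\lesssim H^{-3}\leq\eps/R .
\]
We apply \eqref{rellich} to $z$ with $X=\nabla\Theta$, use $|\nabla z|^2-z^2=\frac12\Delta(z^2)-fz$ and integrate by parts. We obtain
\begin{equation}\label{moraw}
\int_{\{3\leq\varsigma\leq4\}}|n\cdot\nabla z|^2\lesssim H\eps/R=\eps^2 .
\end{equation}

\emph{Step 3: localization.} Let $\chi_1\in\mathcal C_c^\infty(-1,1)$ satisfy $\sum_{j\in\mathbb Z}\chi_1(\cdot-j)^2=1$. Let $\chi_2$ be smooth, equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty)$. We set $z_j:=\chi_1(x_1/R-j)\chi_2(\varsigma)z$. By \eqref{moraw}, the term $\nabla(\chi_2(\varsigma))\cdot\nabla z$ has $L^2$ norm $O(\eps/H)=O(1/R)$. The second derivatives of the cut-offs are $O(H^{-2})$, and $H^{-2}\leq1/R$. Hence $\sum_j\mathcal N(z_j)\lesssim1$.

Fix $j$. We replace $b$ outside $[(j-2)R,(j+2)R]$ by its tangent lines at the endpoints, which does not affect $z_j$. We then move the origin to $(jR,b(jR))$ and rotate so that the tangent there is horizontal. If $c_1$ is small enough, Proposition \ref{P1} applies to $z_j$ with the parameters $(C\eta,C\eps,CR)$, for an absolute constant $C$. Summing over $j$ gives $\|z\|^2_{L^2(\partial\Oc)}\lesssim(\eps/R)^{1/3}$, and \eqref{count} ends the proof.
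\end{proof}

\subsection{Proof of Theorems \ref{T1} and \ref{T2} by a duality argument}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\Lambda:=(1+\mathcal L)^{1/2}$ and let $g$ be a finite sum of eigenfunctions. Choose a Schwartz function $\theta$ with $|\theta|\geq1$ on $[-T,T]$ and with spectrum in $[-\frac12,\frac12]$. The Fourier transform in time of $\theta(t)e^{it\Lambda}g$ is $g_\lambda:=\hat\theta(\lambda-\Lambda)g$. It vanishes for $\lambda<1/2$, and $\|(\mathcal L-\lambda^2)g_\lambda\|_{L^2}\lesssim\lambda\|g_\lambda\|_{L^2}$. Plancherel's theorem and Proposition \ref{P2} give
\begin{equation}\label{half}
\|e^{\pm it\Lambda}g\|_{L^2(\Sigma_T)}^2\lesssim\int_{1/2}^\infty\lambda^{2-2s}\|g_\lambda\|_{L^2(\Omega)}^2\dd\lambda\lesssim\|g\|_{H^{1-s}_{(0)}}^2 .
\end{equation}
By density, this proves \eqref{Reg} for $A=1$ and $B=0$.

In general, we write $\varphi=\psi+z$, where $\psi$ is the solution for $A=1$ and $B=0$ with the same initial data. Then $z$ solves \eqref{adj} with zero data and source $B+(1-A)\psi$. Gronwall's lemma applied to $\|\partial_tz\|_{L^2}^2+\|\nabla z\|_{L^2}^2+(1+\|A\|_{L^\infty})\|z\|_{L^2}^2$ gives
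\begin{equation}\label{energy}
\sup_{[0,T]}\|(z,\partial_tz)\|_{H^1\times L^2}\leq Ce^{C\sqrt{\|A\|_{L^\infty}}}\big(\|B\|_{L^2(Q_T)}+\|\psi\|_{L^2(Q_T)}\big).
\end{equation}
The trace theorem in $H^1(\Omega)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\gamma^*:L^2(\Gamma_1)\to H^{-1}_{(0)}$ be the adjoint of the trace. For $A=1$ and $B=0$, the solution is given by
\[
(\partial_t\pm i\Lambda)y(t)=e^{\pm it\Lambda}\Big(u_1\pm i\Lambda u_0+\int_0^te^{\mp it'\Lambda}\gamma^*v(t')\dd t'\Big).
\]
By duality, \eqref{half} gives $\|\int_Ie^{\mp it'\Lambda}\gamma^*v(t')\dd t'\|_{H^{s-1}_{(0)}}\lesssim\|v\|_{L^2(\Gamma_1\times I)}$ for every interval $I\subset[0,T]$. This proves both the bound and the continuity in time. The general case follows from the same splitting as above and \eqref{energy}.
\end{proof}

\begin{remark}
Let $f\in\mathcal C^1(\R)$ satisfy $|f'(t)|\lesssim1+|t|^{s/(1-s)}$. Since $H^s(\Omega)\subset L^{2/(1-s)}(\Omega)$, the map $y\mapsto f(y)$ is Lipschitz from bounded sets of $H^s_{(0)}$ to $L^2(\Omega)$. By Theorem \ref{T2} and the Banach fixed-point theorem, the equation $\partial_{tt}y-\Delta y+f(y)=0$ is then well posed, locally in time, in $H^s_{(0)}\times H^{s-1}_{(0)}$ for every $L^2$ Neumann control. For $\alpha\geq2/3$, this covers the cubic equation.
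\end{remark}

\section{Optimality of the exponent}\label{S4}

\subsection{A trapped whispering gallery mode}

\begin{proposition}\label{P3}
Let $0\leq\alpha<a<2/3$. For all large $\lambda$, there exist $\varrho_\lambda>0$, $k>0$, a function $b_\lambda\in\mathcal C_c^\infty(-\varrho_\lambda,\varrho_\lambda)$ with epigraph $\Oc$, and a real $u\in H^1(\Oc)$ supported in $B(0,\varrho_\lambda)$, with the following properties. As $\lambda\to\infty$, we have $\varrho_\lambda\to0$, $k/\lambda\to1$ and $\|b_\lambda\|_{\mathcal C^{1,\alpha}}\to0$. Moreover, for some $c>0$ independent of $\lambda$ and all $\zeta\in H^1(\Oc\cap B(0,\varrho_\lambda))$,
\[
\|u\|_{L^2(\Oc)}\leq1,\qquad\|u\|_{L^2(\partial\Oc)}\geq c\lambda^{1-s(a)},\qquad\Big|\int_\Oc(\nabla u\cdot\nabla\zeta-k^2u\zeta)\Big|\leq k^{-2}\|\zeta\|_{H^1(\Oc\cap B(0,\varrho_\lambda))}.
\]
\end{proposition}

\begin{proof}
We work in conformal coordinates at the scale of the wavelength. Let
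\[
\eta:=\lambda^{-a},\qquad R:=\lambda^{4a/(2+a)},\qquad\delta:=\eta R=\lambda^{2s(a)-1},\qquad\tau:=\eta\delta=\delta^2/R=\lambda^{-2a^2/(2+a)}.
\]
Note that $R/\delta^3=\eta R^a$ and $R/\lambda$ are negative powers of $\lambda$. We fix a large integer $N$, depending on $a$. Constants may depend on $a$ and $N$, but not on $\lambda$.

\emph{Step 1: the whispering gallery profile.} Let $q_0(x_2):=e^{-x_2/\delta^3}$. Under the dilation $x_2=\delta t$, the Neumann operator $\delta^2(-\partial_2^2+1-q_0)$ on $(0,\infty)$ becomes $-\partial_t^2+\delta^2(1-e^{-t/\delta^2})$. The potential increases to $t$ as $\delta\to\infty$. So the first two eigenvalues converge to those of the Neumann Airy operator, and the positive normalized ground state converges in $H^1$. The limiting ground state does not vanish at $0$.

Consequently, the lowest eigenvalue of $-\partial_2^2-q_0$ is $-\omega^2$ with $\omega=1+O(\delta^{-2})$, and it is followed by a gap of size at least $c\delta^{-2}$. Its normalized eigenfunction $\phi$ satisfies $\|\phi'\|_{L^2}\lesssim\delta^{-1}$, and the numbers
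\[
\delta\,\phi(0)^2,\qquad\int_0^\infty q_0\phi^2,\qquad I:=\delta\int_0^\infty q_0e^{-2\omega x_2}\phi^2
\]
all have positive finite limits.

\emph{Step 2: the ripple.} Let $\kappa:=-4\omega/I$. With $z=x_1+ix_2$, we define the entire function $\Psi$ by
\[
\Psi(0)=0,\qquad\Psi'=e^h,\qquad h(z):=\frac{iz}{2\delta^3}-\frac{i\kappa\eta z}{2R}\,e^{2i\omega z}.
\]
In terms of $\theta=\omega x_1$ and $X=x_1/R$, we have
\[
q:=|\Psi'|^2=q_0\,e^{\kappa\eta g},\qquad g:=\big(X\sin2\theta+R^{-1}x_2\cos2\theta\big)e^{-2\omega x_2}.
\]
Let $q_N:=q_0\sum_{j=0}^N(\kappa\eta g)^j/j!$. We treat $\theta\in\R/2\pi\mathbb Z$ and $X\in\R$ as independent variables. We look for a bounded real number $E$ and an approximate null function $\Uc(\theta,X,x_2)$ of
\[
\mathcal H:=-(\omega\partial_\theta+R^{-1}\partial_X)^2-\partial_2^2-(1+\eta^2E)q_N ,
\]
where $-\partial_2^2$ is understood in the weak Neumann sense on $x_2>0$.

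Let $\mathsf h_n$ be the Hermite functions. Let $\mathcal F_m^+$ be the space of real functions
\[
\Uc=\sum_{|l|\leq m,\ l\text{ odd}}\ \sum_{n=0}^m e^{il\theta}\mathsf h_n(X)\psi_{l,n}(x_2),\qquad\psi_{l,n}\in H^1(0,\infty),
\]
with the norm $\|\Uc\|_+^2:=\|\Uc\|_{L^2}^2+\delta^2\|\partial_2\Uc\|_{L^2}^2$. Let $\mathcal F^-_m$ be its dual with respect to the $L^2$ product. We have
\[
\delta^2\mathcal H=L_0+\tau L_1+\tau^2(L_2-Eq_N),
\]
where
\begin{gather*}
L_0:=\delta^2(-\omega^2\partial_\theta^2-\partial_2^2-q_0),\qquad L_1:=-2\omega\partial_\theta\partial_X-\kappa\delta q_0e^{-2\omega x_2}X\sin2\theta,\\
L_2:=-\delta^{-2}\partial_X^2-\eta^{-2}\big(q_N-q_0-\kappa\eta q_0e^{-2\omega x_2}X\sin2\theta\big).
\end{gather*}
For each $m$, the operators $L_1$, $L_2$ and $q_N$ are bounded from $\mathcal F^+_m$ to $\mathcal F^-_{m+2N}$, uniformly in $\lambda$. For $L_1$, this uses
\begin{equation}\label{sup}
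\delta\|\psi\|_{L^\infty}^2\leq\|\psi\|_{L^2}^2+\delta^2\|\psi'\|_{L^2}^2 .
\end{equation}
The kernel of $L_0\geq0$ consists of the functions $(a_1(X)\cos\theta+a_2(X)\sin\theta)\phi$. The orthogonal projection $\Pi$ onto it is uniformly bounded from $\mathcal F_m^-$ to $\mathcal F_m^+$. So is $L_0^{-1}(1-\Pi)$, because of the gap and of the bound $\|\Uc\|_+^2\lesssim(L_0\Uc,\Uc)+\|\Uc\|_{L^2}^2$. By the choice of $\kappa$,
\[
\Pi L_1\big((a_1\cos\theta+a_2\sin\theta)\phi\big)=2\omega\big((Xa_2-a_2')\cos\theta+(Xa_1+a_1')\sin\theta\big)\phi .
\]
Here the creation and annihilation operators appear. Hence $\Pi L_1\Pi$ annihilates
\[
\Uc_0:=e^{-X^2/2}\cos\theta\ \phi(x_2),
\]
and every element of $\Pi\mathcal F_m^+$ orthogonal to $\Uc_0$ has a preimage in $\Pi\mathcal F_{m+1}^+$, with a uniform bound.

\emph{Step 3: the correctors.} We take $\Uc=\sum_{j=0}^N\tau^j\Uc_j$ and $E=\sum_{j=0}^{N-2}\tau^jE_j$. With $\Uc_{-1}:=0$, we solve
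\[
L_0\Uc_j=-L_1\Uc_{j-1}-L_2\Uc_{j-2}+\sum_{l=0}^{j-2}E_l\,q_N\,\Uc_{j-2-l},\qquad1\leq j\leq N .
\]
Equation $j$ determines $(1-\Pi)\Uc_j$, provided that $\Pi$ annihilates its right-hand side. This holds for $j=1$. For $j\geq2$, the quantities $E_{j-2}$ and $\Pi\Uc_{j-1}$ are still free. Since $(q_N\Uc_0,\Uc_0)\geq c$, we can choose $E_{j-2}$ so that the right-hand side is orthogonal to $\Uc_0$; this condition does not involve $\Pi\Uc_{j-1}$. We then choose $\Pi\Uc_{j-1}$ to cancel the rest of its projection. Finally, we set $\Pi\Uc_N=0$. All the $E_j$ and $\Uc_j$ are uniformly bounded. Thus, for some $m=m(N)$,
\begin{equation}\label{wkb}
\|\Uc-\Uc_0\|_+\lesssim\tau,\qquad\|\delta^2\mathcal H\Uc\|_{\mathcal F_m^-}\lesssim\tau^N .
\end{equation}

\emph{Step 4: truncation.} For $\mathcal W\in\mathcal F_m^+$, we have
\[
(\mathcal H\mathcal W,\mathcal W)\geq\|\partial_2\mathcal W\|_{L^2}^2+\int\big(1-q_0-C\delta^{-2}-Ce^{-x_2}\big)\mathcal W^2 .
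\]
For $x_2\geq R/2$, we have $1-q_0\geq R/(4\delta^3)$, which is much larger than $\delta^{-2}$. We take $\mathcal W=e^\psi\Uc$ with $\psi:=\min(x_2-R,0)/\delta$. By \eqref{wkb},
\[
(\mathcal H\mathcal W,\mathcal W)-\|\psi'\mathcal W\|_{L^2}^2=(\mathcal H\Uc,e^{2\psi}\Uc)\lesssim\delta^{-2}\tau^N .
\]
The region $x_2\leq R/2$ contributes only $O(e^{-R/\delta})$ to the potential terms. So $\Uc$ and $\partial_2\Uc$ are $O(\tau^{N/2})$ in $L^2(\{x_2>R\})$.

Let $\chi\in\mathcal C_c^\infty(-2,2)$ be equal to $1$ on $[-1,1]$, and let $\ell:=R\ln\lambda$. We set
\[
V(x):=\chi(x_1/\ell)\,\chi(x_2/R)\,\Uc(\omega x_1,x_1/R,x_2),\qquad\mathcal D:=(-2\ell,2\ell)\times(0,2R).
\]
On $\mathcal D$, we have $|q-q_N|\lesssim(\eta\ln\lambda)^N$. For $|x_1|\geq\ell$, the Hermite functions are smaller than any power of $\lambda^{-1}$. Therefore, if $N$ is large enough,
\begin{equation}\label{resid}
\Big|\int_{\mathcal D}\big(\nabla V\cdot\nabla\zeta-(1+\eta^2E)\,qV\zeta\big)\Big|\leq\lambda^{-10}\|\zeta\|_{H^1(\mathcal D)}.
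\end{equation}
By \eqref{wkb} and \eqref{sup}, we also have $\|V\|_{L^2(\mathcal D)}^2\lesssim R$ and $\|V(\cdot,0)\|_{L^2(\R)}^2\gtrsim R/\delta$.

\emph{Step 5: return to the physical variables.} On $[-10\ell,10\ell]\times[0,\ell]$, we have $|h|\lesssim(R\delta^{-3}+\eta)\ln\lambda\to0$. So $\Psi'\to1$ uniformly there, and $\Psi$ is injective on this rectangle. For $t,t'\in[-10\ell,10\ell]$, the relation $R^{1-a}\delta^{-3}=\eta$ gives
\[
|h(t)-h(t')|\lesssim\delta^{-3}|t-t'|+\eta\ln\lambda\,\min(1,|t-t'|)\lesssim\eta\ln\lambda\,|t-t'|^a .
\]
Hence $\lambda^{-1}\Psi$ maps the lower side of the rectangle onto the graph of a smooth function $\tilde b$, with slope $\tan\Im h$. We have $\tilde b(0)=\tilde b'(0)=0$, and the $a$-H\"older seminorm of $\tilde b'$ is $O(\ln\lambda)$. We set $b_\lambda(t):=\chi(\lambda t/(4\ell))\,\tilde b(t)$ and $\varrho_\lambda:=10\ell/\lambda$. Then $\|b_\lambda\|_{\mathcal C^{1,\alpha}}\lesssim\varrho_\lambda^{a-\alpha}\ln\lambda\to0$.

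The set $\lambda^{-1}\Psi(\mathcal D)$ lies above the part of the graph where $b_\lambda=\tilde b$. On this set, we define $u:=c\lambda R^{-1/2}\,V\circ\Psi^{-1}(\lambda\,\cdot)$, and we extend $u$ by zero to $\Oc$. For small $c$, we have $\|u\|_{L^2(\Oc)}\leq1$, while $\|u\|_{L^2(\partial\Oc)}^2\gtrsim\lambda/\delta=\lambda^{2-2s(a)}$. With $k^2:=\lambda^2(1+\eta^2E)$, the last estimate of the proposition follows from \eqref{resid} and the conformal invariance of the Dirichlet integral.
\end{proof}

\subsection{Proof of Theorem \ref{T3} by a gluing argument}

\begin{proof}[Proof of Theorem \ref{T3}]
We first find a $\mathcal C^{1,\alpha}$ domain $\Omega$, numbers $k_j\to\infty$ and real functions $u_j\in H^1(\Omega)$ such that, for all $\zeta\in H^1(\Omega)$,
\begin{equation}\label{quasi}
\|u_j\|_{L^2(\Omega)}\leq1,\quad\|u_j\|_{L^2(\partial\Omega)}\geq k_j^{1-s(\alpha)-o(1)},\quad\Big|\int_\Omega(\nabla u_j\cdot\nabla\zeta-k_j^2u_j\zeta)\Big|\leq k_j^{-2}\|\zeta\|_{H^1(\Omega)}.
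\end{equation}
For $\alpha\geq2/3$, we take the unit disc and normalize the eigenfunctions $J_j(k_j|x|)\cos(j\arg x)$, where $k_j$ is the first positive zero of the derivative of the Bessel function $J_j$. It is classical that $k_j-j\sim cj^{1/3}$ and $\|u_j\|^2_{L^2(\partial\Omega)}=2(1-j^2/k_j^2)^{-1}$. The latter is of order $k_j^{2/3}$.

For $\alpha<2/3$, we start from a smooth bounded domain whose boundary contains a segment. We choose disjoint small discs centered on the segment and accumulating at its midpoint. Let $a_j\in(\alpha,2/3)$ decrease to $\alpha$. We apply Proposition \ref{P3} with $a=a_j$ and with $\lambda_j\to\infty$. We take $\lambda_j$ so large that the construction fits in the $j$-th disc, that $\|b_{\lambda_j}\|_{\mathcal C^{1,\alpha}}\leq2^{-j}$, and that the boundary norm is at least $k_j^{1-s(a_j)-1/j}$. We then replace the segment by the graph of the sum of the translated functions $b_{\lambda_j}$. This sum converges in $\mathcal C^{1,\alpha}$, and \eqref{quasi} holds.

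Let $y_j$ be the solution of \eqref{ctrl} for the control
\[
v_j:=\sin(k_j(T-t))\,u_j/\|u_j\|_{L^2(\partial\Omega)},
\]
which is bounded in $L^2(\Sigma_T)$. The energy estimate, after an integration by parts in time in the boundary term, gives $\sup_t\|y_j\|_{H^1(\Omega)}\lesssim\|v_j\|_{H^1(0,T;L^2(\partial\Omega))}\lesssim k_j$. By \eqref{quasi}, the function $c_j(t):=\int_\Omega y_ju_j$ satisfies
\[
c_j''+k_j^2c_j=\sin(k_j(T-t))\,\|u_j\|_{L^2(\partial\Omega)}+O(1),\qquad c_j(0)=c_j'(0)=0 .
\]
Hence $c_j(T)\gtrsim k_j^{-1}\|u_j\|_{L^2(\partial\Omega)}$ for large $j$.

On the other hand, \eqref{quasi} gives $\|u_j\|_{H^1}\lesssim k_j$ and then $\|u_j\|_{(H^1)'}\lesssim k_j^{-1}$. By interpolation, $\|u_j\|_{(H^\sigma)'}\lesssim k_j^{-\sigma}$ for $0\leq\sigma\leq1$. For $s(\alpha)<\sigma\leq1$, we deduce
\[
\|y_j(\cdot,T)\|_{H^\sigma(\Omega)}\gtrsim k_j^{\sigma-s(\alpha)-o(1)}\to\infty .
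\]
The linear map $v\mapsto y(\cdot,T)$ is continuous from $L^2(\Sigma_T)$ to $L^2(\Omega)$. Each set $\{v;\ \|y(\cdot,T)\|_{H^\sigma}\leq n\}$ is therefore closed, and by the above it has empty interior. We conclude by Baire's theorem, letting $n\in\mathbb N$ and letting $\sigma$ run through a sequence decreasing to $s(\alpha)$.
\end{proof}

\section{Conclusion and perspectives}\label{S5}

On bounded plane domains of class $\mathcal C^{1,\alpha}$, the states reached from rest with $L^2$ Neumann controls have $s(\alpha)$ derivatives, and in general no more. Two effects determine this exponent: concentration along curved arcs, and Bragg reflection by ripples at the scale of the wavelength. The second one changes the answer exactly when $\alpha<2/3$. Three questions remain open here.

\begin{enumerate}
\item \textbf{Higher dimensions.} Our proof of Theorem \ref{T1} is two-dimensional, because the multiplier $m$ of Lemma \ref{L4} is an approximate stream function of the current $J$. We do not know whether \eqref{exponent} is still the optimal exponent in dimension three or more.

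\item \textbf{Corners and junctions.} We assumed that the boundary has no corner and that $\Gamma_0$ and $\Gamma_1$ do not meet. The reflection of Section \ref{S2} would have to be replaced near such points.

\item \textbf{Controllability.} Theorem \ref{T2} bounds the reachable space from above, but does not describe it. A description of this space would be a natural step towards a two-dimensional version of the least-squares construction of controls in \cite{Cla24}.
\end{enumerate}

\end{document}
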